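# Stability of variational inequalities with respect to the constraint set, and non-integrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isolated solution $x_0$ of $w\in N(C,x)+\phi(x)$ with nonzero index survives small perturbations of the prox-regular set $C$, of $\phi$ and of $w$. We ask whether a nonzero index is necessary when only $C$ moves, through sets with a common constant of prox-regularity. We work in $\mathbb R^n$, $n\ge4$, with $\phi$ of class $C^2$ and $\phi(x_0)\ne w$. We prove that the answer is positive when $D\phi(x_0)$ is not symmetric on the hyperplane orthogonal to $w-\phi(x_0)$, that is, when the Frobenius condition fails at $x_0$. No smoothness of $C$ and no nondegeneracy of the solution are required. When the Frobenius condition holds around $x_0$, there is always a set for which the answer is negative. The main tool is a theorem that removes a zero of index zero by adding a gradient whose Lipschitz constant stays bounded as its support shrinks.

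## 1 Introduction

Optimality conditions and equilibrium problems are commonly written as
$$w\in N(C(u),x)+\phi(v,x),\tag{VI}$$
where $N$ is the normal cone and the constraint set and the mapping carry separate parameters. When $\phi(v,\cdot)$ is a gradient, (VI) describes the stationary points of a minimization problem. In games and in networks with asymmetric interactions it is usually not a gradient, and this difference will be decisive here.

Degree theory gives a sufficient condition for an isolated solution to persist. Robinson [17] obtained it in finite dimension through the localized normal map, and Kien and Yao [10] in reflexive Banach spaces. Sebbah [18] treated (VI) in Hilbert space, under a finite dimensional range assumption, for Hausdorff continuous families of uniformly prox-regular sets. In each case the condition is that a local degree, the *index* of the solution, be nonzero. Stronger properties, such as the Aubin property and full stability, are studied in [12, 13].

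The separation of the parameters in [18] suggests the following question. *Freeze $v$ and $w$, and suppose that a solution survives every such perturbation of the set. Must its index be nonzero?*

The classical converse results, due to Hopf and O'Neill [15], remove a point of index zero by changing the mapping, so they do not apply. A moving boundary offers only one free scalar function. That function enters the problem through its gradient, and uniform prox-regularity restricts its second derivatives.

We give three results. The first is a positive answer (Theorem 4.3). Let $n\ge4$, let $C\subseteq\mathbb R^n$ be uniformly prox-regular, and let $x_0$ be an isolated solution near which $\phi$ is $C^2$. Suppose that $p_0=w-\phi(x_0)\neq0$ and that $D\phi(x_0)$ is not symmetric on $p_0^\perp$. Then stability with respect to the set alone is equivalent to a nonzero index, and hence implies stability with respect to all the data. For $n\ge5$, after almost every affine perturbation of a $C^2$ mapping, the asymmetry holds at every point where $\phi\ne w$.

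The second result shows that the asymmetry cannot be omitted (Theorem 4.6). If $n\geq4$ and $\phi-w$ is, near $x_0$, a positive multiple of the nonvanishing gradient of a $C^2$ function, then for some set $C$ the point $x_0$ has index zero and survives all these perturbations of $C$. This is an application of the mountain pass theorem.

The third result is the tool behind the first (Theorem 2.3). In dimension at least three, consider the sum of a Lipschitz gradient and a $C^1$ field whose curl is nonzero at an isolated zero of index zero. This zero can be removed by adding a gradient with arbitrarily small support and with a Lipschitz constant independent of the support.

The flexibility created by non-integrability is well known in geometry. The closest results we know are the $h$-principle for maps transverse to bracket-generating distributions (Gromov [9], Bhowmick [2]), Giroux's elimination lemma for surfaces in contact three-manifolds [8], and the displacement of non-Lagrangian submanifolds by Laudenbach and Sikorav [11]. They do not provide boundaries with the uniform curvature bound that our problem requires. Our proof adapts Wilson's disjoint transverse discs [19], Nash's spirals [14], the use of bounded flows in quantitative topology [3, 4], and Fukushima's regularized gap function [7].

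We do not treat $n\le3$, or points at which the Frobenius condition holds without holding on a neighbourhood. The perturbed sets have a common constant of prox-regularity, but it may be worse than that of $C$. In particular, we do not claim that convexity is preserved.

Section 2 proves the removal result. Section 3 uses the natural map to reduce an arbitrary prox-regular set to that situation. Section 4 contains the stability theorems.

## 2 A removal result using degree theory

In this section $B_s$ is the open ball of radius $s$ about the origin of $\mathbb R^m$. If $0$ is an isolated zero of a continuous field $F$, we write $\operatorname{ind}F=\deg(F,B_s,0)$ for small $s$. The letter $c$ denotes constants that may change from line to line but never depend on $s$.

### 2.1 A field of directions

We use two classical facts about a Lipschitz map $X$ from the boundary of an $m$-simplex to $S^{m-1}$. Its degree is $\int X^*\mathrm{vol}$, where $\mathrm{vol}$ is the volume form of total mass one. If this degree is zero, $X$ has a Lipschitz extension to the simplex, by Hopf's theorem.

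We also use the integral max-flow min-cut theorem in the following form [6, Chapter II]. A *flow* on a graph is an antisymmetric function on its oriented edges. For a set $W$ of nodes, $\partial W$ is the set of edges with exactly one end in $W$, and $q(W)=\sum_{\tau\in W}q(\tau)$.

**Proposition 2.1.** *Let $q$ be an integer function on the nodes of a finite graph and let $c_0$ be a positive integer. If $|q(W)|\le c_0|\partial W|$ for every $W$, then there is an integer flow, bounded by $c_0$, whose net outflow is $q$.*

Hopf's theorem extends $F/|F|$ across a small ball when $\operatorname{ind}F=0$. The next lemma does so with a uniform estimate, however degenerate the zero may be.

**Lemma 2.2.** *For $m\ge2$ there is $\Lambda=\Lambda(m)$ with the following property. Let $F:\mathbb R^m\to\mathbb R^m$ be $1$-Lipschitz and bounded away from zero outside each neighbourhood of $0$, with $F(0)=0$ and $\operatorname{ind}F=0$. For every $s>0$ there are $\sigma_0\in(0,s)$ and $X:\mathbb R^m\to S^{m-1}$ such that, with $\sigma=\max\{|F|,\sigma_0\}$,*

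*(a) $|X(x')-X(x)|\le\Lambda|x'-x|/\sigma(x)$ whenever $|x'-x|\le\sigma(x)/2$;*

*(b) $\langle F,X\rangle\ge\sigma/2$ outside $B_s$.*

*Proof. Step 1: discretization.* The maximal closed dyadic cubes $Q$ satisfying $20\operatorname{diam}Q\le\min_Q|F|$ tile $\mathbb R^m\setminus\{0\}$. Maximality gives $|F|\le42\operatorname{diam}Q$ on $Q$. So the tiling is locally finite away from $0$, and the sides of touching cubes have ratio at most $2$.

The faces that contain no smaller face of the same dimension form a cell decomposition. We triangulate it by coning from the centres of the cells, in order of increasing dimension. The vertices in $Q$ lie on the grid whose mesh is a quarter of the side of $Q$. Thus the $m$-simplices $\tau$ have finitely many shapes, and
$$c^{-1}|F|\le\operatorname{diam}\tau\le|F|/20\quad\text{on }\tau.\tag{1}$$
The list of shapes and the constant depend only on $m$.

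Fix a finite $\frac1{10}$-dense set $Z\subset S^{m-1}$ in which any $m$ distinct elements are linearly independent, and fix $e\in Z$. Label each vertex $p$ by an element of $Z$ within $\frac1{10}$ of $F(p)/|F(p)|$. Let $Y_0$ be the piecewise affine extension of the labels. By (1),
$$\big|Y_0-F/|F|\big|\le\tfrac15.\tag{2}$$

Call a vertex *inner* if it lies in $B_{s/2}$, and call a simplex inner if it has an inner vertex. Inner simplices lie in $B_s$. Replace the label of every inner vertex by $e$, and let $Y_1$ be the new extension, with $Y_1(0)=e$. Then $Y_1=e$ near $0$, and $Y_1=Y_0$ on the simplices that are not inner. By the choice of $Z$, the field $Y_1$ has no zero on the $(m-1)$-skeleton. Put $X_i=Y_i/|Y_i|$ wherever it is defined.

*Step 2: a bounded flow of finite support.* Let $\Gamma$ be the infinite graph whose nodes are the inner $m$-simplices and whose edges are the inner $(m-1)$-simplices. Put $q(\tau)=\deg(Y_1,\operatorname{int}\tau,0)$. This function has finite support, and by (2) its sum is $\deg(Y_1,B_s,0)=\operatorname{ind}F=0$.

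For a facet $\gamma$ of $\tau$, with the boundary orientation, set
$$J(\tau,\gamma)=\int_\gamma\big(X_1^*\mathrm{vol}-X_0^*\mathrm{vol}\big).$$
This vanishes unless $\gamma$ is inner, and it defines a real flow on $\Gamma$. Its net outflow is $q$, because $Y_0$ has no zero. Its values depend only on labels and orientations, so $|J|\le c_0$ for a positive integer $c_0=c_0(m)$. Hence
$$|q(W)|\le c_0|\partial W|\tag{3}$$
for every finite $W$. Since $q$ has sum zero, (3) also holds for every cofinite $W$.

Every $W$ with $\partial W$ finite is of one of these two types. Indeed, take a small punctured ball about $0$ that misses the facets in $\partial W$. Any two $m$-simplices meeting it are joined inside it by a path avoiding the $(m-2)$-skeleton. So either all of them or none of them belong to $W$, and they comprise all but finitely many nodes.

Exhaust $\Gamma$ by increasing finite induced subgraphs $\Gamma_i$ containing the support of $q$, and let $\partial_i$ be the edge boundary in $\Gamma_i$. Suppose that every $\Gamma_i$ contains a set $W_i$ with $c_0|\partial_iW_i|<|q(W_i)|$. Along a subsequence, the indicator functions of the $W_i$ converge pointwise to that of a set $W$. Then $q(W_i)=q(W)$ for large $i$, and $|\partial W|\le\liminf|\partial_iW_i|$. These numbers are integers, so $c_0|\partial W|<|q(W)|$. In particular $\partial W$ is finite, and this contradicts (3).

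Proposition 2.1 therefore applies to some $\Gamma_i$. It gives an integer flow $J'$ on $\Gamma$ with finite support, with $|J'|\le c_0$ and with net outflow $q$.

*Step 3: construction of $X$.* On the $(m-1)$-skeleton, start from $X_1$. On each facet $\gamma$ where $J'\ne0$, insert a map of degree $-J'(\tau,\gamma)$ in the interior of $\gamma$. The resulting map $X$ is Lipschitz on $\gamma$ and satisfies
$$\int_\gamma X^*\mathrm{vol}=\int_\gamma X_1^*\mathrm{vol}-J'(\tau,\gamma).$$
Now $X$ has degree zero on the boundary of each $\tau$, so it has a Lipschitz extension to $\tau$. We use $X_1$ as this extension whenever no facet of $\tau$ was modified and $Y_1$ has no zero in $\tau$.

An ordering of the vertices identifies every simplex with a standard one. Each of the above choices can then be made to depend only on a tuple of labels and of integers in $[-c_0,c_0]$. There are finitely many such tuples, and we make the choices once and for all. By (1), the local Lipschitz constant of $X$ is then at most $c/|F|$, with $c=c(m)$.

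Outside $B_s$ we have $X=X_0$. Since $J'$ has finite support, $X=e$ on a ball $B_{s'}\subset B_s$, where we set $X(0)=e$. Choose $\sigma_0<s$ with $\{|F|\le\sigma_0\}\subset B_{s'}$. Then (b) follows from (2). The local Lipschitz constant of $X$ is at most $c/\sigma$ everywhere and $\sigma$ is $1$-Lipschitz, which gives (a). ∎

### 2.2 A removal result

**Theorem 2.3.** *Let $m\ge3$ and let $F=\nabla h+b$ on a neighbourhood of $\overline B_R$, where $h$ is of class $C^{1,1}$ and $b$ is of class $C^1$. Suppose that*

*(i) $0$ is the only zero of $F$ in $\overline B_R$, and $\operatorname{ind}F=0$;*

*(ii) $Db(0)$ is not symmetric.*

*Then there is $K>0$ such that, for every small $s>0$, some function $\eta$ of class $C^{1,1}$ with support in $B_{2s}$ satisfies:*

*(a) $F+\nabla\eta$ has no zero in $\overline B_R$;*

*(b) $\nabla\eta$ is $K$-Lipschitz;*

*(c) $|\eta|\le Ks\,|F+\nabla\eta|$ on $\overline B_R$.*

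We first remove the zero by adding a gradient together with some non-gradient terms supported in disjoint slabs. We then use (ii) to produce these terms by a change of variables.

*Proof.* After multiplying by a positive constant, we may assume that $F$ is $1$-Lipschitz on $\overline B_R$. Extend it to $\mathbb R^m$ by composing with the projection onto this ball. For $s<R/2$, take $X$ and $\sigma$ from Lemma 2.2. Note that $\sigma(x)\le\max\{|x|,s\}$. Let $A\ne0$ be the skew-symmetric part of $Db(0)$.

*Step 1: disjoint slabs.* Let $0<\kappa\le\frac1{100}$. Choose a maximal family of points $x_j\in\overline B_s$ such that the balls $B(x_j,\rho_j/4)$ are disjoint, where $\rho_j=\kappa\sigma(x_j)$. The family is finite, and the balls $B(x_j,\rho_j)$ cover $\overline B_s$.

Put $U_j=B(x_j,10\rho_j)\subset B_{2s}$. On $U_j$ we have $|\sigma-\sigma(x_j)|\le\sigma(x_j)/10$. So the radii of two intersecting $U_j$ have ratio at most $2$. By comparison of volumes, each $U_j$ meets at most $n_0$ others, where $n_0\geq 1$ depends only on $m$. We now fix $\theta=1/(200n_0)$, and then fix $\kappa$ with $10\kappa\Lambda\le\theta$.

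Let $\ell$ be a unit vector. If the form $\langle A\cdot,\cdot\rangle$ vanishes on $\ell^\perp$, then $A$ has rank two and $\ell$ lies in its range. Since $m\ge3$, we can therefore fix a finite $\theta$-dense set of unit vectors $\ell$ for which this form does not vanish on $\ell^\perp$. Choose $\ell_j$ in this set within $\theta$ of $X(x_j)$. By Lemma 2.2(a),
$$|X-\ell_j|\le2\theta\quad\text{on }U_j.\tag{4}$$

For each $j$ we use the coordinates $x=x_j+\rho_j(y+z\ell_j)$, with $y\perp\ell_j$. We choose $z_j\in[2,3]$ successively so that the slabs
$$S_j=\{|y|\le4,\ |z-z_j|\le2\theta\}\subset U_j$$
are disjoint. This is possible for the following reason. If an earlier slab $S_i$ meets $U_j$, then $|\ell_i-\ell_j|\le4\theta$ by (4). So the coordinate $z$ attached to $j$ varies on $S_i$ by at most $(4\theta+40\theta)\rho_i/\rho_j\le88\theta$. Thus $S_i$ excludes an interval of values of $z_j$ of length at most $100\theta$. The excluded intervals have total length at most $\frac12$.

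*Step 2: a field without zeros.* Fix a smooth nondecreasing function $\beta$ with $\beta=0$ on $(-\infty,0]$ and $\beta'=1$ on $[1,\infty)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The function
$$\psi_j=\rho_j^2\,\beta(3+z-|y|^2)\,\chi\big((z-z_j)/\theta\big)$$
is supported in $\{|y|\le3,\ -3\le z\le4\}\subset U_j$, and
$$\nabla\psi_j=\rho_j\beta'\chi\,(\ell_j-2y)+\rho_j\theta^{-1}\beta\chi'\,\ell_j.$$
On this support, (4) gives $\langle\ell_j-2y,X\rangle\ge1-14\theta\ge\frac12$. So the scalar product of the first term with $X$ is nonnegative everywhere, and it is at least $\rho_j/2$ on $B(x_j,\rho_j)$.

The second term is a multiple of $\ell_j$ of size at most $c\rho_j$, supported in $\{|y|\le3,\ 0\le z-z_j\le\theta\}$. Let $\alpha_j$ be a fixed smooth function of $(|y|^2,z-z_j)$ that equals $1$ on this set and is supported in the interior of $S_j$.

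Put $K_1=8/\kappa$ and fix $K_2>K_1\theta^{-1}\beta(7)\sup|\chi'|$. The scalar product of $K_1\nabla\psi_j+K_2\rho_j\alpha_j^2\ell_j$ with $X$ is then nonnegative everywhere, and at least $2\sigma$ on $B(x_j,\rho_j)$. Set
$$\psi=K_1\sum_j\psi_j,\qquad H=K_2\sum_j\rho_j\alpha_j^2\ell_j.$$
Using $|F|\le\sigma$ in $B_s$ and Lemma 2.2(b) outside, we obtain
$$\langle F+\nabla\psi+H,X\rangle\ge\sigma/2\quad\text{everywhere}.\tag{5}$$

*Step 3: a change of variables that produces $H$.* For each of the finitely many possible $\ell$, fix $e_\ell,e'_\ell\in\ell^\perp$ with $\langle Ae_\ell,e'_\ell\rangle=K_2$. For $\omega\ge1$, define
$$\xi_j=\frac{\rho_j\alpha_j}{\sqrt\omega}\Big(\cos\big(\omega(z-z_j)\big)\,e_{\ell_j}+\sin\big(\omega(z-z_j)\big)\,e'_{\ell_j}\Big),\qquad\xi=\sum_j\xi_j,\qquad\Psi=I+\xi.$$
The map $I+\xi_j$ preserves each hyperplane $z=\text{const}$, and on such a hyperplane $\xi_j$ is $c\,\omega^{-1/2}$-Lipschitz. Fix $\omega$, independently of $s$, so large that this constant is at most $\frac12$ and that $|2A\xi|\le\sigma/8$.

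Then $\Psi$ is a smooth diffeomorphism. It maps each $S_j$ onto itself and is the identity elsewhere. Up to translations and dilations, there are only finitely many possible maps $I+\xi_j$. Consequently
$$\|D\Psi\|+\|D(\Psi^{-1})\|\le c,\qquad\|D^2\Psi\|+\|D^2(\Psi^{-1})\|\le c/\sigma.\tag{6}$$

For a field $Y$, write $\Psi^\#Y=D\Psi^T\,(Y\circ\Psi)$, so that $\Psi^\#\nabla k=\nabla(k\circ\Psi)$. Since $A$ is skew-symmetric, the derivative of $\alpha_j$ does not contribute to $D\xi_j^TA\xi_j$. The derivative of the trigonometric factor contributes $\rho_j\alpha_j^2\langle Ae_{\ell_j},e'_{\ell_j}\rangle\ell_j$. Thus $D\xi^TA\xi=H$. For the field $A_j(x)=A(x-x_j)$, expansion now gives
$$\Psi^\#A_j=A_j+\nabla\langle A_j,\xi\rangle+H+2A\xi.\tag{7}$$

On $U_j$ we can write
$$F=\nabla k_j+A_j+E_j,\qquad E_j(x)=b(x)-b(x_j)-Db(0)(x-x_j),$$
where $k_j-h$ is a polynomial of degree at most two. The field $\nabla k_j$ is $c$-Lipschitz and equals $F(x_j)$ at $x_j$, so $|\nabla k_j|\le c\sigma$ on $U_j$. Also $|E_j|\le\sigma\sup_{B_{2s}}\|Db-Db(0)\|$ on $U_j$. By (6), for small $s$ we have $|\Psi^\#E_j-E_j|\le\sigma/8$ on every $S_j$.

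Let $\vartheta=k_j\circ\Psi-k_j+\langle A_j,\xi\rangle$ on $S_j$, and $\vartheta=0$ outside the slabs. This function vanishes near the boundary of each slab. By (7),
$$|\Psi^\#F-F-\nabla\vartheta-H|\le\sigma/4.\tag{8}$$

*Step 4: conclusion.* Put $\eta=(\psi-\vartheta)\circ\Psi^{-1}$. Its support lies in $B_{2s}$. By (5) and (8),
$$\langle\Psi^\#(F+\nabla\eta),X\rangle\ge\sigma/4.$$
Since $\sigma\circ\Psi$ and $\sigma$ have ratio at most $2$, (6) yields $|F+\nabla\eta|\ge\sigma/c$. This proves (a).

The bounded overlap of the $U_j$, the estimates on $k_j$, the bound $|\xi|\le c\sigma$ and (6) give
$$|\psi-\vartheta|\le c\sigma^2,\qquad|\nabla(\psi-\vartheta)|\le c\sigma,\qquad\|D^2(\psi-\vartheta)\|\le c\ \text{ a.e.}$$
By (6) and the chain rule, $\eta$ satisfies the same three estimates. The last one gives (b). The first one gives (c), because $\sigma\le2s$ on $B_{2s}$. ∎

## 3 Reduction of variational inequalities through the natural map

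### 3.1 Prox-regularity and index

We write $d_C$ for the distance to a nonempty closed set $C\subseteq\mathbb R^n$, $P_C$ for the metric projection, and $N(C,x)$ for the proximal normal cone, which is empty if $x\notin C$.

**Definition 3.1.** The set $C$ is *$r$-prox-regular* if
$$\langle p,x'-x\rangle\le\frac{|p|}{2r}|x'-x|^2\quad\text{for all }x,x'\in C\text{ and }p\in N(C,x).$$
It is *uniformly prox-regular* if this holds for some $r>0$.

The usual normal cones coincide on these sets. We recall the following properties of an $r$-prox-regular set, from [5, Section 4] and [16].

**(P1)** $P_C$ is single-valued and continuous on $\{d_C<r\}$, where $\nabla d_C^2=2(I-P_C)$. It is $2$-Lipschitz on $\{d_C\le r/2\}$. For $|p|<r$, one has $x=P_C(x+p)$ if and only if $p\in N(C,x)$.

**(P2)** If $r$-prox-regular sets converge to $C$ in the Hausdorff distance, then their projections converge to $P_C$ uniformly on compact subsets of $\{d_C<r\}$.

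**(P3)** Let $T$ be a diffeomorphism of $\mathbb R^n$ such that $T$, $T^{-1}$ and $DT$ are $c$-Lipschitz. Then $T(C)$ is $r'$-prox-regular with $r'=r'(r,c)$, and $N(C,x)=DT(x)^TN(T(C),T(x))$.

From now on $C$ is $r$-prox-regular, $\phi$ is continuous near $x_0$, and $x_0$ is an isolated solution of
$$w_0\in N(C,x)+\phi(x).\tag{VI$_0$}$$
We put $p_0=w_0-\phi(x_0)$.

**Definition 3.2.** Let $\delta$ be a positive continuous function with $\delta(x_0)|p_0|<r$. The *index* $\operatorname{ind}(x_0)$ is the degree at $0$, on a small ball about $x_0$, of the natural map
$$x\mapsto x-P_C\big(x+\delta(x)(w_0-\phi(x))\big).$$

By (P1), the zeros of this map near $x_0$ are the solutions of (VI$_0$). Homotopy invariance then shows that the index does not depend on $\delta$. For constant $\delta$, this is the natural map of [18].

### 3.2 Rounding the constraint set

The set $C$ may have corners or empty interior. The enlargement $\{d_C\le\varepsilon\}$ has neither, but it may split the solution and its curvature may be of order $1/\varepsilon$. We avoid both difficulties by cutting the enlargement with a second constraint. This requires the following assumption.

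**Hypothesis 1.** The mapping $\phi$ is of class $C^2$ near $x_0$, and $p_0\ne0$.

Using a cut-off, choose a $C^2$ field $\nu$ of unit vectors on $\mathbb R^n$ that equals $(w_0-\phi)/|w_0-\phi|$ near $x_0$ and is constant outside a compact set. Fix $t>0$ with $t\le r/100$ and $t\sup\|D\nu\|\le\frac1{10}$. On $\{d_C\le2t\}$, define
$$g(y)=y-P_C(y+t\nu(y)),\qquad f(y)=\frac{d_C(y+t\nu(y))^2-t^2}{2t}.$$
Near $x_0$, the map $g$ is a natural map in the sense of Definition 3.2. The function $-f$ is the regularized gap function of [7] for the field $-\nu$. By (P1) and the identity $D\nu^T\nu=0$,
$$f=\langle\nu,g\rangle+\frac{|g|^2}{2t},\qquad\nabla f=\nu+Mg,\qquad\text{where }M=t^{-1}I+D\nu^T.\tag{9}$$
In particular, $\nabla f$ is Lipschitz on $\{d_C\le2t\}$.

**Lemma 3.3.** *Under Hypothesis 1, let $D_\varepsilon=\{y:d_C(y)\le\varepsilon,\ f(y)\le0\}$ for $0<\varepsilon\le t$. Then*

*(a) $C\subseteq D_\varepsilon\subseteq\{d_C\le\varepsilon\}$;*

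*(b) $D_\varepsilon$ is $r_1$-prox-regular, with $r_1>0$ independent of $\varepsilon$;*

*(c) $\nu(y)\in N(D_\varepsilon,y)$ implies $\nu(y)\in N(C,y)$.*

*Proof.* Part (a) is immediate. Let $y\in D_\varepsilon$. We first examine the gradients of the active constraints at $y$.

If $f(y)=0$, then $\mu=\nu+g/t$ is a unit vector. Hence $|g|\le2t$ and $|\nabla f-\mu|=|tD\nu^T\mu|\le\frac1{10}$.

If $d_C(y)=\varepsilon$, put $x=P_C(y)$ and $\zeta=(y-x)/\varepsilon=\nabla d_C(y)$. The point $x'=y-g$ lies in $C$, so $|g|\ge\varepsilon$ and $|x-x'|\le2|g|$. Prox-regularity gives
$$\langle\zeta,g\rangle=\varepsilon-\langle\zeta,x'-x\rangle\ge\varepsilon-2|g|^2/r.\tag{10}$$

Suppose that both constraints are active. Then $|y+t\nu-x|\ge t$, so $\langle\zeta,\nu\rangle\ge-\varepsilon/(2t)$. With (10), this gives $\langle\zeta,\mu\rangle\ge-8t/r$, and therefore $\langle\zeta,\nabla f\rangle\ge-\frac15$. As $|\nabla f|\ge\frac9{10}$, we get
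$$|\lambda_1\nabla f+\lambda_2\zeta|^2\ge\tfrac12(\lambda_1^2+\lambda_2^2)\quad\text{for }\lambda_1,\lambda_2\ge0.$$

The active gradients are thus positively independent in all cases. By the Lagrange multiplier rule, every $p\in N(D_\varepsilon,y)$ has the form
$$p=\lambda_1\nabla f+\lambda_2\zeta,\qquad0\le\lambda_1,\lambda_2\le2|p|,\tag{11}$$
where the term of an inactive constraint is omitted.

To prove (b), let $y'\in D_\varepsilon$. If $|y'-y|\ge t$, then $\langle p,y'-y\rangle\le|p||y'-y|^2/t$. Otherwise the segment $[y,y']$ lies in $\{d_C\le2t\}$. If $f(y)=0$, the Lipschitz continuity of $\nabla f$ gives $\langle\nabla f(y),y'-y\rangle\le c|y'-y|^2$. If $d_C(y)=\varepsilon$, the open ball $B(x+r\zeta,r-\varepsilon)$ misses $D_\varepsilon$, so $\langle\zeta,y'-y\rangle\le|y'-y|^2/r$. Together with (11), these estimates prove (b).

To prove (c), apply (11) to $p=\nu(y)$. If $f(y)<0$, then $\nu(y)=\zeta$ and $d_C(y+t\nu(y))=\varepsilon+t$, which contradicts $f(y)<0$. So $f(y)=0$, and (9) gives $\langle\nu,g\rangle=-|g|^2/(2t)$ and $\langle\nabla f,g\rangle\ge0$. Taking the scalar product of (11) with $g$ and using (10), we find
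$$\frac{|g|^2}{2t}\le\frac{4|g|^2}{r}.$$
Hence $g(y)=0$, that is, $\nu(y)\in N(C,y)$. ∎

### 3.3 Equality of the indices

Choose orthonormal coordinates $y=(x,z)\in\mathbb R^m\times\mathbb R$, with $m=n-1$, in which $x_0=0$ and $\nu(0)=-e_n$. Near the origin, $\nu$ is a positive multiple of $(-a,-1)$, where $a$ is a $C^2$ map into $\mathbb R^m$ with $a(0)=0$.

Let $k$ be of class $C^{1,1}$. Near the origin, the solutions of (VI$_0$) on the epigraph of $k$ are the points $(x,k(x))$ at which the field
$$G_k(x)=\nabla k(x)+a(x,k(x))$$
vanishes.

By (9), $f(0)=0$ and $\nabla f(0)=-e_n$. So $\{f\le0\}$ is locally the epigraph of a $C^{1,1}$ function $h$, with $h(0)=0$ and $\nabla h(0)=0$. For small $\varepsilon$, the set $D_\varepsilon$ coincides with this epigraph in $B(0,\varepsilon)$. The function $h$ does not depend on $\varepsilon$.

**Lemma 3.4.** *Under Hypothesis 1, the origin is an isolated zero of $G_h$, and $\operatorname{ind}G_h=\operatorname{ind}(x_0)$.*

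*Proof.* Consider the map
$$\Theta=(\Theta',-f),\qquad\Theta'=\nabla_xf-(\partial_zf)\,a.$$
The linear map $Q(y):(p',p_n)\mapsto p'-p_na(y)$ annihilates $\nu(y)$. By (9), we have $\Theta(y)=L(y)g(y)$, where
$$L(y)p=\Big(Q(y)M(y)p,\ -\big\langle\nu(y)+g(y)/(2t),\,p\big\rangle\Big).$$
The matrix $L$ is continuous. Its determinant at $0$ is that of the upper left $m\times m$ block of $M(0)$, which is positive because $t\|D\nu\|<1$. So $0$ is an isolated zero of $\Theta$, and $\operatorname{ind}\Theta=\operatorname{ind}g=\operatorname{ind}(x_0)$.

On the graph of $h$ we have $\Theta'=-(\partial_zf)\,G_h$, with $-\partial_zf>0$. Hence $0$ is an isolated zero of $G_h$. Near the origin, the homotopy
$$\Big(\Theta'\big(x,(1-\lambda)z+\lambda h(x)\big),\,-f(x,z)\Big),\qquad0\le\lambda\le1,$$
vanishes only at the origin. Up to positive factors in its two components, it ends at $(G_h(x),z-h(x))$. The index of this last map is $\operatorname{ind}G_h$. ∎

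## 4 Non-integrability and stability theorems

### 4.1 Two notions of stability

The families in the next definition satisfy the assumptions on $C(\cdot)$ in [18, Theorem 4.18].

**Definition 4.1.** A family $C(u)$, indexed by a topological space, with $C(u_0)=C$, is *admissible* if it is Hausdorff continuous and all its members are $r'$-prox-regular for one $r'>0$.

The solution $x_0$ is *stable* if the following holds for every admissible family and every continuous $\phi(\cdot,\cdot)$ with $\phi(v_0,\cdot)=\phi$: each neighbourhood of $x_0$ contains a solution of (VI) for all $(u,v,w)$ close to $(u_0,v_0,w_0)$.

It is *set-stable* if this holds for every admissible family when $\phi$ and $w_0$ are kept fixed.

The next statement is the known sufficient condition of [17, 18]. We include the short argument.

**Proposition 4.2.** *If $\operatorname{ind}(x_0)\ne0$, then $x_0$ is stable.*

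*Proof.* Given the perturbation, fix $\delta>0$ with $\delta|p_0|<r'$. On a small closed ball about $x_0$, by (P2), the maps $x\mapsto x-P_{C(u)}(x+\delta(w-\phi(v,x)))$ converge uniformly to the natural map of (VI$_0$). So for parameters close to $(u_0,v_0,w_0)$ they have nonzero degree. They therefore have a zero, which solves (VI). ∎

The converse fails in general for set-stability. It holds under the following assumption.

**Hypothesis 2.** There are $e,e'\perp p_0$ such that $\langle D\phi(x_0)e,e'\rangle\ne\langle D\phi(x_0)e',e\rangle$.

In terms of the form $\alpha=\langle\phi-w_0,dx\rangle$, this says that $\alpha\wedge d\alpha\neq0$ at $x_0$.

### 4.2 Stability theorems under non-integrability

**Theorem 4.3.** *Let $n\ge4$, let $C\subseteq\mathbb R^n$ be uniformly prox-regular, and let $x_0$ be an isolated solution of* (VI$_0$) *at which Hypotheses 1 and 2 hold. The following are equivalent:*

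*(a) $\operatorname{ind}(x_0)\ne0$;*

*(b) $x_0$ is stable;*

*(c) $x_0$ is set-stable.*

*More precisely, if $\operatorname{ind}(x_0)=0$, then there are $r'>0$ and a neighbourhood $O$ of $x_0$ such that $C$ is a Hausdorff limit of $r'$-prox-regular sets on which the inequality, with the same $\phi$ and $w_0$, has no solution in $O$.*

*Proof.* Proposition 4.2 shows that (a) implies (b), and (b) trivially implies (c). It remains to prove the last assertion. This suffices, because the sequence it provides, together with its limit, is an admissible family indexed by $\mathbb N\cup\{\infty\}$.

Assume that $\operatorname{ind}(x_0)=0$, and keep the notation of Section 3. Let $O$ be a neighbourhood of $0$ that contains no other solution and on which $\nu$ is a positive multiple of $w_0-\phi$.

Put $F=G_h=\nabla h+b$, where $b(x)=a(x,h(x))$ is of class $C^1$. The map $a$ is the quotient of the first $m$ components of $\phi-w_0$ by the last one, and $\phi(0)-w_0=|p_0|e_n$. So $Db(0)=D_xa(0)$ is $|p_0|^{-1}$ times the upper left $m\times m$ block of $D\phi(0)$. By Hypothesis 2 it is not symmetric. By Lemma 3.4, Theorem 2.3 applies to $F$ on some $\overline B_R$.

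For small $s$, let $\eta$ be the function it provides. Then $|\nabla\eta|\le cs$ and $|\eta|\le cs^2$. Parts (a) and (c) of that theorem give
$$|G_{h+\eta}|\ge|F+\nabla\eta|-c|\eta|\ge(1-cKs)\,|F+\nabla\eta|>0\quad\text{on }\overline B_R.\tag{12}$$

Fix a smooth function $\chi_0$, supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Define
$$T_s(x,z)=\big(x,\ z+\eta(x)\chi_0(z/s)\big),\qquad C_s=T_s(D_{4s}).$$
The map $T_s-I$ is supported in $B(0,3s)$. Moreover $|T_s-I|\le cs^2$, $\|DT_s-I\|\le cs$, and $DT_s$ is $c$-Lipschitz. By Lemma 3.3 and (P3), the sets $C_s$ are $r'$-prox-regular for small $s$, with $r'$ independent of $s$. Their Hausdorff distance to $C$ is at most $4s+cs^2$.

Outside $\overline B(0,3s)$, the set $C_s$ coincides with $D_{4s}$. So Lemma 3.3(c) excludes solutions in $O\setminus\overline B(0,3s)$.

For small $s$ we have $|h|\le s$ on $B_{2s}$. Then $T_s$ carries the graph of $h$ to that of $h+\eta$, and it is increasing on vertical lines. Hence $C_s$ coincides with the epigraph of $h+\eta$ in $B(0,4s)$, and (12) excludes solutions in this ball. ∎

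For $n\ge5$ and typical data, Hypothesis 2 holds wherever $p_0\neq0$.

**Corollary 4.4.** *Let $n\ge5$ and let $\phi_0:\mathbb R^n\to\mathbb R^n$ be of class $C^2$. For almost every $(B,w_0)\in\mathbb R^{n\times n}\times\mathbb R^n$, the mapping $\phi(x)=\phi_0(x)+Bx$ has the following property. For every uniformly prox-regular $C$ and every isolated solution $x_0$ of* (VI$_0$) *with $\phi(x_0)\ne w_0$, conditions (a), (b) and (c) of Theorem 4.3 are equivalent.*

*Proof.* Consider the triples $(x,p,S)$ in which $p\ne0$ and the matrix $S$ is symmetric as a form on $p^\perp$. They form a manifold of dimension $2n+n^2-\binom{n-1}2$, which is less than $n^2+n$ for $n\ge5$. If Hypothesis 2 fails at some point where $\phi\ne w_0$, then $(B,w_0)$ lies in the image of this manifold under the $C^1$ map
$$B=S-D\phi_0(x),\qquad w_0=p+\phi_0(x)+Bx.$$
This image has measure zero. ∎

The theorem also extends to the Hilbert setting of [18] for finite dimensional constraint sets. For these, the finite dimensional range assumption on the natural map holds for every $\phi$.

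**Corollary 4.5.** *Let $\mathcal H$ be a Hilbert space of dimension at least four, possibly infinite, and let $C$ lie in a finite dimensional subspace. Define the index by the Leray–Schauder degree, and require each admissible family to lie in some finite dimensional subspace. Then Theorem 4.3 holds in $\mathcal H$.*

*Proof.* Let $E\supseteq C$ be a finite dimensional subspace. Since $P_C=P_C\circ P_E$, the solutions and the index are those of the problem in $E$ with data $P_E\phi|_E$ and $P_Ew_0$. A subset of $E$ is $r$-prox-regular in $E$ if and only if it is so in $\mathcal H$.

If the index is nonzero, apply Proposition 4.2 in a subspace containing the given family. If it is zero, apply Theorem 4.3 in a subspace of dimension at least four that contains $C$, $p_0$ and the vectors $e,e'$ of Hypothesis 2. ∎

### 4.3 The integrable case

Suppose that Hypothesis 1 holds and that $\alpha\wedge d\alpha$ vanishes on a neighbourhood of $x_0$. By the Frobenius theorem, the assumption of the next result is then satisfied.

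**Theorem 4.6.** *Let $n\ge4$. Suppose that $\phi-w_0=\mu\nabla\Phi$ near $x_0$, where $\mu>0$ is continuous, $\Phi$ is of class $C^2$ and $\nabla\Phi(x_0)\ne0$. Then there is a compact domain $C$ with $C^2$ boundary such that*

*(a) $x_0$ is an isolated solution of* (VI$_0$);

*(b) $x_0$ is not stable, and $\operatorname{ind}(x_0)=0$;*

*(c) $x_0$ is set-stable.*

*Proof.* Take a local $C^2$ chart centred at $x_0$ whose last component is $\Phi-\Phi(x_0)$. Interpolating with its affine part on a small ball makes it a diffeomorphism of $\mathbb R^n$ that is affine outside a compact set. By (P3), this diffeomorphism transports solutions and admissible families, so it preserves both notions of stability. By Proposition 4.2, the assertion about the index follows from the failure of stability. We may therefore assume that $x_0=0$ and $\phi-w_0=e_n$.

With $m=n-1$, let
$$k(x)=x_3\,(x_3^2-x_1^2-x_2^2)+x_4^2+\dots+x_m^2.$$
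Let $C$ be a smooth compact domain that coincides near $0$ with the epigraph of $k$. The only critical point of $k$ is $0$, which proves (a).

For $v>0$, add to $\phi(y)$ the term $v\,(-y_2,y_1,1,0,\dots,0)$. The solutions near the origin then correspond to the zeros of $\nabla k(x)+v\,(-x_2,x_1,1,0,\dots,0)$. The first three components of this field are
$$-2x_3x_1-vx_2,\qquad vx_1-2x_3x_2,\qquad3x_3^2-x_1^2-x_2^2+v.$$
The first two vanish together only if $x_1=x_2=0$, and then the third is positive. This proves (b).

For (c), fix a small $\rho>0$. We claim that there is $\varepsilon\in(0,\rho)$ such that every $\tilde k$ with $\|\tilde k-k\|_{C^1(\overline B_\rho)}<\varepsilon$ has a critical point in $B_\rho$. Using a fixed cut-off, form a $C^1$ function $\bar k$ equal to $\tilde k$ on $B_{\rho/2}$ and to $k$ outside $B_\rho$. For small $\varepsilon$, it has no critical point outside $B_{\rho/2}$. It satisfies the Palais–Smale condition, because $|\nabla k|\to\infty$ at infinity. It is bounded below on the hyperplane $x_3=0$ and unbounded below on each side of it. The mountain pass theorem [1] gives a critical point, which proves the claim.

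Now let $C(u)$ be admissible, with constant $r'$. For small $t>0$, the parallel hypersurface $\{d_C=t\}$ contains the graph over $\overline B_\rho$ of a function $k_t$, and $k_t\to k$ in $C^1$ as $t\to0$. Fix $t<\min\{r',\rho\}$ such that $\|k_t-k\|_{C^1}<\varepsilon/2$.

On a compact neighbourhood of this graph we have $\partial_nd_C<0$. There, $d_{C(u)}\to d_C$ in $C^1$ as $u\to u_0$, by (P1) and (P2). By the implicit function theorem, for $u$ close to $u_0$ the set $\{d_{C(u)}=t\}$ contains the graph of a function $\tilde k$ to which the claim applies.

Let $y$ be the point of this graph above a critical point. Then $\nabla d_{C(u)}(y)=-e_n$, so $-e_n\in N(C(u),y+te_n)$. Thus $y+te_n$ is a solution, and it lies within $c\rho$ of the origin. As $\rho$ is arbitrarily small, (c) follows. ∎

For a $C^2$ mapping in dimension $n\ge4$, one of Theorems 4.3 and 4.6 applies at each point of a dense open subset of $\{\phi\ne w_0\}$. At these points, the index characterizes set-stability for all uniformly prox-regular sets if and only if $\phi-w_0$ has no local integrating factor.

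## References

[1] A. Ambrosetti and P.H. Rabinowitz, *Dual variational methods in critical point theory and applications*, J. Funct. Anal. **14** (1973), 349–381.

[2] A. Bhowmick, *The h-principle for maps transverse to bracket-generating distributions*, arXiv:2205.04323.

[3] J. Block and S. Weinberger, *Aperiodic tilings, positive scalar curvature, and amenability of spaces*, J. Amer. Math. Soc. **5** (1992), 907–918.

[4] G.R. Chambers, D. Dotterrer, F. Manin and S. Weinberger, *Quantitative null-cobordism*, J. Amer. Math. Soc. **31** (2018), 1165–1203.

[5] H. Federer, *Curvature measures*, Trans. Amer. Math. Soc. **93** (1959), 418–491.

[6] L.R. Ford and D.R. Fulkerson, *Flows in Networks*, Princeton University Press (1962).

[7] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Math. Programming **53** (1992), 99–110.

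[8] E. Giroux, *Convexité en topologie de contact*, Comment. Math. Helv. **66** (1991), 637–677.

[9] M. Gromov, *Partial Differential Relations*, Springer (1986).

[10] B.T. Kien and J.-C. Yao, *Localization of generalized normal maps and stability of variational inequalities in reflexive Banach spaces*, Set-Valued Anal. **16** (2008), 399–412.

[11] F. Laudenbach and J.-C. Sikorav, *Hamiltonian disjunction and limits of Lagrangian submanifolds*, Internat. Math. Res. Notices (1994), no. 4, 161–168.

[12] J. Ma and D. Sun, *The Aubin property for generalized equations over $C^2$-cone reducible sets*, arXiv:2509.14194.

[13] B.S. Mordukhovich, T.T.A. Nghia and D.T. Pham, *Full stability of general parametric variational systems*, arXiv:1708.06631.

[14] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. **60** (1954), 383–396.

[15] B. O'Neill, *Essential sets and fixed points*, Amer. J. Math. **75** (1953), 497–509.

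[16] R.A. Poliquin, R.T. Rockafellar and L. Thibault, *Local differentiability of distance functions*, Trans. Amer. Math. Soc. **352** (2000), 5231–5249.

[17] S.M. Robinson, *Localized normal maps and the stability of variational conditions*, Set-Valued Anal. **12** (2004), 259–274.

[18] M. Sebbah, *Stability of variational inequalities and prox-regularity in Hilbert space*, preprint (2014), hal-00965285.

[19] F.W. Wilson, *On the minimal sets of non-singular vector fields*, Ann. of Math. **84** (1966), 529–536.
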